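# A Direct Proof of the Jacobian Bound for Randomly Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability theory of Randomly Coupled Oscillators (RCO) rests on an upper bound, due to Ceni et al. (2023), for the norm of the Jacobian of the state update. We prove this bound, with the same constant, without computing the Jacobian. We subtract the updates of two states, obtain two scalar inequalities, and add their squares. No block matrix or auxiliary lemma is needed. Because the argument estimates distances between states, the known sufficient conditions for stability follow by iteration. The same form of the update also gives the known localisation of the eigenvalues, with a radius that is never larger and without the Bauer–Fike theorem.

## 1. Introduction

A recurrent neural network has to retain information about its input while forgetting its initial state. In Reservoir Computing (RC) the recurrent weights are never trained, so this balance must be set through a few hyperparameters (Jaeger, 2001). Networks of damped oscillators are attractive here because their hyperparameters have a mechanical meaning. Rusch & Mishra (2021) proposed a fully trained network of this kind, the coRNN. Ceni et al. (2023) introduced a heterogeneous variant, the hcoRNN, and its untrained counterpart, the RCO, later developed as the Random Oscillators Network (Ceni et al., 2024). Stölzle & Della Santina (2024) studied a related continuous-time network by Lyapunov methods.

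In this paper, we revisit the main theorem of Ceni et al. (2023), their Theorem 4.1, which bounds the norm of the RCO Jacobian. Their proof computes the Jacobian, splits it into a block-diagonal and a block-antidiagonal matrix, proves a norm lemma for each shape, and estimates the four blocks. It is the simplest earlier proof we know.[^1] Our contributions are the following:

- In Theorem 4.1, we obtain the bound directly from the update equations, as a Lipschitz constant. The Jacobian formula, the splitting and both parts of the lemma become unnecessary.
- In Proposition 4.2, we recover the sufficient conditions for stability, with no appeal to a criterion that passes from derivatives to trajectories.
- In Theorem 4.3, we recover and slightly sharpen the eigenvalue bound, with no perturbation theorem.

The ingredients are classical. Subtracting two updates and using the Lipschitz property of tanh is the argument of Jaeger (2001) for Echo State Networks. Replacing the parts of a vector by their lengths is the idea behind norm inequalities for operator matrices (Hou & Du, 1995), and our scalar inequality is a two-dimensional case of the test of Schur (1911). Examining the longest part of an eigenvector is the block Gershgorin argument of Feingold & Varga (1962). We claim only their arrangement into a shorter proof, and we assume none of these results.

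[^1]: All comparisons refer to the 2023 text. We have not examined the proofs accompanying the 2024 version.

## 2. Reservoir Computing background

A reservoir is an input-driven system $\mathbf X_{k+1}=G(\mathbf X_k,\mathbf u_{k+1})$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The forgetting of initial states is formalised as follows.

**Definition 2.1.** The system is *asymptotically uniformly stable* if, for each bounded set $B$ of states, there is a sequence $\delta_k\to0$ such that any two trajectories starting in $B$ and driven by the same input satisfy $\|\mathbf X_k-\overline{\mathbf X}_k\|\le\delta_k$, whatever that input is.

This is the Echo State Property in its uniform form. It is usually stated on a compact state space (Yildiz et al., 2012), whose role is played here by $B$.

## 3. From the oscillator network to its update map

The state of a network of $N$ oscillators is a pair $\mathbf X=(\mathbf y,\mathbf z)\in\mathbb R^N\times\mathbb R^N$ of positions and velocities.

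**Definition 3.1. hcoRNN and RCO, from Ceni et al. (2023).** Let $\tau>0$, $\mathbf W\in\mathbb R^{N\times N}$, $\mathbf V\in\mathbb R^{N\times I}$ and $\mathbf b,\boldsymbol\gamma,\boldsymbol\varepsilon\in\mathbb R^N$. The state evolves by

$$
\begin{aligned}
\mathbf y_{k+1}&=\mathbf y_k+\tau\mathbf z_{k+1},\\
\mathbf z_{k+1}&=\mathbf z_k+\tau\big(\tanh(\mathbf W\mathbf y_k+\mathbf V\mathbf u_{k+1}+\mathbf b)-\boldsymbol\gamma\odot\mathbf y_k-\boldsymbol\varepsilon\odot\mathbf z_k\big),
\end{aligned}\tag{1}
$$

where tanh and the product $\odot$ act entrywise. The weights are trained in an hcoRNN, and are random and fixed in an RCO.

Our results hold for arbitrary weights, so they cover both models. Fix an input value $\mathbf u$, and put

$$
\boldsymbol\Gamma=\operatorname{diag}(\boldsymbol\gamma),\quad
\mathbf P=\mathbf I-\tau^2\boldsymbol\Gamma,\quad
\mathbf D=\mathbf I-\tau\operatorname{diag}(\boldsymbol\varepsilon),\quad
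f(\mathbf y)=\tanh(\mathbf W\mathbf y+\mathbf V\mathbf u+\mathbf b).
$$

Substituting the second line of eq. (1) into the first, the update $(\mathbf y^+,\mathbf z^+)=G(\mathbf X,\mathbf u)$ becomes

$$
\begin{aligned}
\mathbf y^+&=\mathbf P\mathbf y+\tau^2f(\mathbf y)+\tau\mathbf D\mathbf z,\\
\mathbf z^+&=-\tau\boldsymbol\Gamma\mathbf y+\tau f(\mathbf y)+\mathbf D\mathbf z.
\end{aligned}\tag{2}
$$

## 4. Stability analysis

Let $\mathbf J_k$ be the Jacobian of $G(\cdot,\mathbf u_{k+1})$ at $\mathbf X_k$. The bounds involve the four norms

$$
\begin{aligned}
\xi&=\|\mathbf D\|=\max_j|1-\tau\varepsilon_j|, &\qquad \eta&=\|\mathbf P\|=\max_j|1-\tau^2\gamma_j|,\\
\gamma_{\max}&=\|\boldsymbol\Gamma\|=\max_j|\gamma_j|, & \sigma&=\|\mathbf W\|.
\end{aligned}
$$

In the physical case $\gamma_j\ge0$, the number $\gamma_{\max}$ is simply the largest $\gamma_j$.[^2] We write $\varepsilon_{\min}$ and $\varepsilon_{\max}$ for the extreme entries of $\boldsymbol\varepsilon$, and set

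$$
p=\max(\eta+\tau^2\sigma,\ \xi),\qquad q=\tau\max(\xi,\ \gamma_{\max}+\sigma).\tag{3}
$$

[^2]: Ceni et al. (2023, eq. (35)) also use $\gamma_{\max}$ for $\|\boldsymbol\Gamma\|$. The absolute value is needed if negative entries are allowed. For $N=1$, $\mathbf W=0$, $\tau=\varepsilon=1$ and $\gamma=-1$, the Jacobian has norm $\sqrt5$, while a signed maximum would give the bound $2$.

**Theorem 4.1.** *For every input value $\mathbf u$ and all states $\mathbf X,\overline{\mathbf X}$,*

$$
\|G(\mathbf X,\mathbf u)-G(\overline{\mathbf X},\mathbf u)\|\le(p+q)\,\|\mathbf X-\overline{\mathbf X}\|.\tag{4}
$$

*Consequently,*

$$
\|\mathbf J_k\|\le\max(\eta+\tau^2\sigma,\ \xi)+\tau\max(\xi,\ \gamma_{\max}+\sigma).\tag{5}
$$

*If $\varepsilon_{\min}>0$ and $\gamma_{\max}\ge1$, the right-hand side of eq. (5) equals $1+\tau(\gamma_{\max}+\sigma)+O(\tau^2)$ as $\tau\to0$.*

Appendix A contains the proof. Eq. (5) and its expansion make up the whole of Theorem 4.1 of Ceni et al. (2023). The idea is that each half of the state acts on itself with gain at most $p$, and on the other half with gain at most $q$. The four individual gains are those of the original proof, as one would expect, since all four occur in the statement. The saving lies in reading them off eq. (2) and combining them by one scalar identity.

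The proof of eq. (4) uses no differentiability, so it holds for every 1-Lipschitz activation, including ReLU. Eq. (4) is also exactly the estimate that stability requires.

**Proposition 4.2. Sufficient conditions.** *If $p+q<1$, the hcoRNN and RCO models are asymptotically uniformly stable. With $\sigma_1=(\xi-\eta)/\tau^2$ and $\sigma_2=\xi-\gamma_{\max}$, the condition $p+q<1$ takes the following forms.*

| Range of $\sigma$ | Value of $p+q$ | Condition |
|---|---|---|
| $\sigma\le\min(\sigma_1,\sigma_2)$ | $\xi+\tau\xi$ | $\xi<\dfrac1{1+\tau}$ |
| $\sigma_1\le\sigma\le\sigma_2$ | $\eta+\tau^2\sigma+\tau\xi$ | $\sigma<\dfrac{1-\tau\xi-\eta}{\tau^2}$ |
| $\sigma_2\le\sigma\le\sigma_1$ | $\xi+\tau(\gamma_{\max}+\sigma)$ | $\sigma<\dfrac{1-\xi}{\tau}-\gamma_{\max}$ |
| $\sigma\ge\max(\sigma_1,\sigma_2)$ | $\eta+\tau^2\sigma+\tau(\gamma_{\max}+\sigma)$ | $\sigma<\dfrac{1-\eta-\tau\gamma_{\max}}{\tau(1+\tau)}$ |

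The proof is in Appendix B. The six cases in Proposition 4.2 of Ceni et al. (2023) are rows 1, 2, 4 when $\sigma_1\le\sigma_2$, and rows 1, 3, 4 when $\sigma_2<\sigma_1$.

The two lines of eq. (2) also locate the spectrum.

**Theorem 4.3.** *Every eigenvalue of $\mathbf J_k$ lies within distance*

$$
C'=\tau\max(\xi+\tau\sigma,\ \gamma_{\max}+\sigma)\tag{6}
$$

*of the set $\{1-\tau^2\gamma_j,\ 1-\tau\varepsilon_j\}_{j=1}^N$.*

The proof is in Appendix C. Theorem 4.4 of Ceni et al. (2023), proved through the theorem of Bauer & Fike (1960), has the radius $C=\tau^2\sigma+\tau\max(\xi,\gamma_{\max}+\sigma)$. We always have $C'\le C$, and the inequality is strict when $\sigma>0$ and $\gamma_{\max}+\sigma>\xi$.

## 5. Conclusion

We proved the RCO Jacobian bound by comparing two states and tracking two numbers, their distance in position and their distance in velocity. The same estimate gives the sufficient conditions for stability, and comparing the two halves of an eigenvector gives the eigenvalue bound. All three results thus follow from eq. (2) without auxiliary results on matrices.

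## References

Bauer, F. L. and Fike, C. T. Norms and exclusion theorems. *Numerische Mathematik*, 2:137–141, 1960.

Ceni, A., Cossu, A., Liu, J., Stölzle, M., Della Santina, C., Gallicchio, C., and Bacciu, D. Randomly coupled oscillators for time series processing. In *ICML Workshop on New Frontiers in Learning, Control, and Dynamical Systems*, 2023.

Ceni, A., Cossu, A., Stölzle, M., Liu, J., Della Santina, C., Bacciu, D., and Gallicchio, C. Random oscillators network for time series processing. In *International Conference on Artificial Intelligence and Statistics*, PMLR 238:4807–4815, 2024.

Feingold, D. G. and Varga, R. S. Block diagonally dominant matrices and generalizations of the Gerschgorin circle theorem. *Pacific Journal of Mathematics*, 12(4):1241–1250, 1962.

Hou, J.-C. and Du, H.-K. Norm inequalities of positive operator matrices. *Integral Equations and Operator Theory*, 22:281–294, 1995.

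Jaeger, H. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

Rusch, T. K. and Mishra, S. Coupled oscillatory recurrent neural network (coRNN): An accurate and (gradient) stable architecture for learning long time dependencies. In *International Conference on Learning Representations*, 2021.

Schur, I. Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *Journal für die reine und angewandte Mathematik*, 140:1–28, 1911.

Stölzle, M. and Della Santina, C. Input-to-state stable coupled oscillator networks for closed-form model-based control in latent space. *arXiv preprint arXiv:2409.08439*, 2024.

Yildiz, I. B., Jaeger, H., and Kiebel, S. J. Re-visiting the echo state property. *Neural Networks*, 35:1–9, 2012.

## A. Proof of Theorem 4.1

Given two states, let $r=\|\mathbf y-\overline{\mathbf y}\|$ and $s=\|\mathbf z-\overline{\mathbf z}\|$. Since tanh is 1-Lipschitz, $\|f(\mathbf y)-f(\overline{\mathbf y})\|\le\sigma r$. Subtracting the two updates in eq. (2) therefore gives

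$$
\begin{aligned}
\|\mathbf y^+-\overline{\mathbf y}^+\|&\le(\eta+\tau^2\sigma)\,r+\tau\xi\,s\le pr+qs,\\
\|\mathbf z^+-\overline{\mathbf z}^+\|&\le\tau(\gamma_{\max}+\sigma)\,r+\xi\,s\le qr+ps.
\end{aligned}
$$

Squaring and adding proves eq. (4), because

$$
(pr+qs)^2+(qr+ps)^2=(p+q)^2(r^2+s^2)-2pq(r-s)^2.
$$

For any vector $\mathbf v$, the vector $\mathbf J_k\mathbf v$ is a limit of difference quotients of $G$, each of norm at most $(p+q)\|\mathbf v\|$ by eq. (4). This proves eq. (5).

For the expansion, let $\varepsilon_{\min}>0$, $\gamma_{\max}\ge1$ and $\tau\le2/\varepsilon_{\max}$. Then $\xi\le1$, so $q=\tau(\gamma_{\max}+\sigma)$. From $\xi\le1$ and $|\eta-1|\le\tau^2\gamma_{\max}$ we also get $|p-1|\le\tau^2(\gamma_{\max}+\sigma)$. □

## B. Proof of Proposition 4.2

Iterating eq. (4) gives $\|\mathbf X_k-\overline{\mathbf X}_k\|\le(p+q)^k\|\mathbf X_0-\overline{\mathbf X}_0\|$ for every input sequence. If $p+q<1$, Definition 2.1 therefore holds with $\delta_k=(p+q)^k\operatorname{diam}B$.

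By eq. (3), $p$ equals $\xi$ for $\sigma\le\sigma_1$ and $\eta+\tau^2\sigma$ for $\sigma\ge\sigma_1$. Likewise, $q$ equals $\tau\xi$ for $\sigma\le\sigma_2$ and $\tau(\gamma_{\max}+\sigma)$ for $\sigma\ge\sigma_2$. This gives the middle column of the table. The last column is $p+q<1$ rearranged. □

## C. Proof of Theorem 4.3

Take $\mathbf u=\mathbf u_{k+1}$, and let $\mathbf M$ be the derivative of $f$ at $\mathbf y_k$. Since $f$ is $\sigma$-Lipschitz, $\|\mathbf M\mathbf v\|\le\sigma\|\mathbf v\|$ for real $\mathbf v$. The same holds for complex $\mathbf v$, by adding the squared inequalities for the real and imaginary parts.

Let $(\mathbf y,\mathbf z)\in\mathbb C^{2N}$ be an eigenvector of $\mathbf J_k$ with eigenvalue $\mu$, scaled so that $\max(\|\mathbf y\|,\|\mathbf z\|)=1$. By eq. (2), the eigenvalue equation is

$$
(\mu\mathbf I-\mathbf P)\mathbf y=\tau^2\mathbf M\mathbf y+\tau\mathbf D\mathbf z,\qquad
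(\mu\mathbf I-\mathbf D)\mathbf z=\tau(\mathbf M-\boldsymbol\Gamma)\mathbf y.
$$

Let $d$ be the distance from $\mu$ to the set in the statement, which consists of the diagonal entries of $\mathbf P$ and $\mathbf D$. These matrices are diagonal, so the left-hand sides have norms at least $d\|\mathbf y\|$ and $d\|\mathbf z\|$, respectively. If $\|\mathbf y\|=1$, the first equation gives $d\le\tau^2\sigma+\tau\xi$. If $\|\mathbf z\|=1$, the second gives $d\le\tau(\sigma+\gamma_{\max})$. In either case $d\le C'$. □
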